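# Deep learning in high dimension: sharp ReLU expression rates for holomorphic maps at bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the order of best uniform approximation of $(\boldsymbol b,\varepsilon)$-holomorphic functions on $[-1,1]^{\mathbb N}$ by ReLU networks. If the tails of $\boldsymbol b$ decay regularly at an algebraic rate, the worst-case error at network size $N$ has the exact order $\sum_{j>N}b_j$. This order is attained at a depth independent of $N$, with $N^{\vartheta}$ neurons for any $\vartheta\in(2/3,1)$. For maps with values in $W^{1,q}$, $2\le q<\infty$, and regularity spaces of type 2, we strictly increase the known multilevel exponent whenever it lies below the spatial rate. For $q=2$ we prove a matching lower bound. Both upper bounds rest on blockwise low-rank compression of polynomial chaos expansions. We apply them to parametric diffusion problems and to Bayesian posterior densities.

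**Keywords:** generalized polynomial chaos, ReLU networks, low-rank approximation, Bayesian inverse problems

**MSC 2020:** 41A25, 41A46, 68T07, 62F15

## 1 Introduction

Expanding the uncertain input of a partial differential equation (PDE) in a basis turns solutions, quantities of interest and Bayesian posterior densities into functions on $U=[-1,1]^{\mathbb N}$. These functions are often $(\boldsymbol b,\varepsilon)$-holomorphic, where $b_j$ measures the influence of the $j$-th parameter [9]. Opschoor, Schwab and Zech [21] showed that deep ReLU neural networks (DNNs) express them at dimension-independent rates. Their networks emulate a truncated generalized polynomial chaos (gpc) expansion term by term.

In the present paper we group the gpc coefficients into matrices and compress these before emulation. This improves the size and the depth for real-valued maps, and the convergence exponent for maps with values in a function space.

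### 1.1 Recent results on expression rates

Let $\boldsymbol b\in\ell^p(\mathbb N)$ with $0<p<1$, and set $a=1/p-1$. For real-valued maps, [21, Theorem 4.9] gives uniform error $O(n^{-a})$ with
$$\text{size }O(n\log n\log\log n),\qquad \text{depth }O(\log n\log\log n).\tag{1}$$
This extends a result of Schwab and Zech [25] from polydiscs to polyellipses.

Now let the map take values in $\mathcal X=W^{1,q}(\mathrm D)$. Suppose that its gpc coefficients are $p^s$-summable, $p<p^s<1$, in a regularity space $\mathcal X^s$ with spatial approximation rate $\gamma$. Up to logarithms, [21, Theorem 5.2] then gives the rate
$$r_0=\min\Big\{\gamma,\ \frac{\gamma a}{\gamma+\Delta}\Big\},\qquad \Delta:=\frac1p-\frac1{p^s}.\tag{2}$$
This is also the uniform rate of Bachmayr, Cohen, Dũng and Schwab [5, Theorem 3.1] for fully discrete sparse approximation.

Later work on learning from samples [1, 3] uses networks whose depth grows with the accuracy. For operator surrogates, Herrmann, Schwab and Zech [13] reach every exponent below $\min\{a,\gamma\}$. Hoang, Wang and Zech [14] identify this number as the entropy exponent. Both papers require holomorphy into the regularity space with the *same* sequence $\boldsymbol b$, which corresponds to $\Delta=0$. Width–depth trade-offs for analytic functions, with dimension-dependent constants, are given in [15]. We are not aware of an improvement of (1) or (2) for the classes considered in [21].

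### 1.2 Contributions

Our first main result, Theorem 3.2, replaces (1) by
$$\text{size }n,\qquad\text{depth }O(1/p),\qquad n^{\vartheta}\text{ neurons},$$
for any fixed $\vartheta\in(2/3,1)$. More generally, the error is bounded by any regularly decaying algebraic majorant of $\sum_{j>n}b_j$. This yields the exact minimax order, and the necessary depth up to a constant factor (Corollary 3.4). For $b_j=j^{-1-a}$, truncated gpc expansions miss this order by more than any power of $\log n$ (Remark 3.5).

Our second main result, Theorem 4.3, replaces (2) by
$$r_*=\min\Big\{\gamma,\ a,\ \frac{\gamma a+\frac1q\min\{\gamma,\Delta\}}{\gamma+\Delta}\Big\}.\tag{3}$$
It requires $2\le q<\infty$ and that $\mathcal X^s$ has type 2, which holds in the PDE examples of [21]. We have $r_*>r_0$ whenever $r_0<\gamma$. If $\gamma\le1/q$, then $r_*=\min\{\gamma,a\}$, independently of $p^s$. Theorem 4.5 gives a matching lower bound for $q=2$.

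Several ingredients have precedents. Li and Zhang [17] use dyadic blocks of multilinear Taylor terms to bound Kolmogorov widths; each block is there either kept or discarded. Low-rank approximation of bilinear forms on cubes underlies the work of Frieze and Kannan [11], and Lovett [19] splits monomials in two to save multiplications. Low-rank formats for parametric PDEs are studied in [4, 6, 7]. The new steps here are the choice of blockwise ranks and their coupling to the spatial resolution.

### 1.3 Notation

The set $\mathcal F$ consists of the finitely supported multiindices $\boldsymbol\nu\in\mathbb N_0^{\mathbb N}$, and $|\boldsymbol\nu|=\sum_j\nu_j$. The Legendre polynomials $P_i$ are normalized by $P_i(1)=1$, so $|P_i|\le1$ on $[-1,1]$. We set $P_{\boldsymbol\mu}(\boldsymbol y)=\prod_jP_{\mu_j}(y_j)$ and
$$B(n):=\sum_{j>n}b_j,\qquad I_\ell:=\{2^\ell+1,\dots,2^{\ell+1}\}.$$
The set $U$ carries the product topology, and $|\cdot|_2$ is the Euclidean norm. Constants $c,C>0$ may vary between occurrences and never depend on $N$. Absolute constants are written $C_0$.

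### 1.4 Structure of the paper

Section 2 constructs low-rank gpc surrogates. Sections 3 and 4 treat real-valued and $\mathcal X$-valued maps, respectively. Section 5 concerns Bayesian inference, and Section 6 lists open questions. The longer proofs are collected in Appendix A.

## 2 Generalized polynomial chaos surrogates

### 2.1 Holomorphy

For $\rho>1$ let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|<\rho\}$. We use the notion of [21, Definition 3.3], with real Banach spaces complexified.

**Definition 2.1.** *Let $\boldsymbol b\in\ell^1(\mathbb N)$ be positive and nonincreasing, and let $\varepsilon>0$. Call $\boldsymbol\rho\in(1,\infty)^{\mathbb N}$ admissible if $\sum_jb_j(\rho_j-1)\le\varepsilon$. A continuous map $u:U\to\mathcal X$ is $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic if, for some $M$ and all admissible $\boldsymbol\rho$, it has a separately holomorphic extension to $\prod_j\mathcal E_{\rho_j}$ bounded by $M$. The real-valued maps with $M=1$ form the class $\mathcal H(\boldsymbol b,\varepsilon)$.*

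**Definition 2.2.** *A rate function of index $a>0$ is a bounded, nonincreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(2x)/\omega(x)\to2^{-a}$ as $x\to\infty$.*

Iterating the limit relation gives, for each $\zeta>0$, the Potter bounds
$$cx^{-a-\zeta}\le\omega(x)\le Cx^{-a+\zeta}\quad(x\ge1),\qquad \omega(x/R)\le CR^{a+\zeta}\omega(x)\quad(x>0,\ R\ge1).\tag{4}$$
If $\boldsymbol b\in\ell^p$ with $p<1$, Stechkin's inequality gives $B(n)\le\omega(n)$ for $\omega(x)=C\min\{1,x^{1-1/p}\}$.

### 2.2 Expansion

Put $\bar b_j=6eb_j/\varepsilon$, and let $J$ satisfy $\sum_{j>J}\bar b_j\le1/2$. A *normalized series* is a function
$$v(\boldsymbol y)=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k>J}\alpha_{j_1,\dots,j_k}\prod_{i=1}^k\bar b_{j_i}y_{j_i},\qquad \alpha_{j_1,\dots,j_k}\in[-1,1].\tag{5}$$
It converges absolutely, and $|v|\le2$ on $U$. The following form of the coefficient estimates in [9, 21] is proved in Appendix A.1.

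**Lemma 2.3.** *For each such $J$ there are $\kappa>1$ and $C_J>0$ such that every $u\in\mathcal H(\boldsymbol b,\varepsilon)$ can be written as*
$$u=C_J\sum_{\boldsymbol\mu\in\mathbb N_0^J}\kappa^{-|\boldsymbol\mu|/2}P_{\boldsymbol\mu}\,v_{\boldsymbol\mu}$$
*with normalized series $v_{\boldsymbol\mu}$.*

### 2.3 Low-rank compression

**Theorem 2.4.** *Let $\omega$ be a rate function with $B(n)\le\omega(n)$ for all $n\in\mathbb N$, and let $\chi\in(0,1)$. There exist $J$ as above and $C>0$ with the following property. For every normalized series $v$ and every real $N\ge1$ there are polynomials $f_i,g_i$, $1\le i\le Q$, such that*

(i) *$\tilde v:=v(\mathbf 0)+\sum_{i=1}^Qf_ig_i$ satisfies $\sup_U|v-\tilde v|\le C\omega(N)$;*

(ii) *the $f_i$ and $g_i$ have at most $16N$ monomial terms in total, and the coefficients of each have $\ell^1$-norm at most $1$;*

(iii) *$Q$ and the number of distinct monomials of degree at least $2$ in the $f_i,g_i$ are at most $2N^{2/3+\chi}$;*

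(iv) *all $f_i,g_i$ have degree at most $\chi\log_2N$.*

The proof is in Appendix A.2. By (iii), there are far fewer multiplications than coefficients. We can therefore spend a small power of $N$ on each multiplication, which makes bounded depth possible.

## 3 DNN surrogates of real-valued functions

### 3.1 Network architecture and basic operations

As in [21], a network alternates affine maps with the componentwise activation $\sigma(x)=\max\{0,x\}$, without skip connections. Its *depth* is the number of hidden layers, and its *size* is the number of nonzero weights and biases. We write $\operatorname{units}(f)$ for the number of hidden nodes. Removing unused nodes gives $\operatorname{units}(f)\le\operatorname{size}(f)$. A network on $U$ reads finitely many coordinates.

We use the following operations, see [22] and [21, Section 4.2].

- Networks of equal depth can be run in parallel. Their sizes and units add.
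- The identity on $\mathbb R^k$ has a realization of any depth $L$ with size at most $2k(L+1)$.
- The composition $f\circ g$ has a realization of depth $\operatorname{depth}(f)+\operatorname{depth}(g)+1$ and size at most $2\operatorname{size}(f)+2\operatorname{size}(g)$. It uses two additional units per output of $g$ and no larger weights.

Networks of different depths are parallelized after appending identities to their outputs.

### 3.2 Approximation of polynomials at bounded depth

**Proposition 3.1.** *Let $\chi\in(0,1)$ and $A\ge1$. For all sufficiently large $N$, the following networks exist with depth at most $C_0A/\chi$, size at most $CN^{3\chi}$, and weights and biases bounded by $N^C$. The threshold for $N$ and the constant $C$ depend only on $\chi$ and $A$.*

(i) *A network $\tilde\times$ such that, on $[-1,1]^2$, the error $\tilde\times(s,t)-st$ is bounded by $N^{-A}$ and is $N^{-A}$-Lipschitz in $s$.*

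(ii) *A network $\tilde\phi$ with values in $[-1,1]$ and $\sup_U|\phi-\tilde\phi|\le N^{-A}$, for any given $\phi(\boldsymbol y)=\prod_{i=1}^lf_i(y_{j_i})$. Here $l\le\chi\log_2N$, and the $f_i$ are polynomials of degree at most $(\log N)^2$ bounded by $1$ on $[-1,1]$.*

Part (i) is a fixed-depth version of Yarotsky's construction [27], as in [20, 22]. Part (ii) permits the degree and the number of factors to grow while the depth stays fixed. Both parts are proved in Appendix A.3.

### 3.3 ReLU DNN approximation of holomorphic maps

**Theorem 3.2.** *Let $\omega$ be a rate function of index $a$ with $B(n)\le\omega(n)$ for all $n\in\mathbb N$, and let $\vartheta\in(2/3,1)$. There is $C>0$, depending on $\boldsymbol b,\varepsilon,\omega,\vartheta$, such that for every $u\in\mathcal H(\boldsymbol b,\varepsilon)$ and $N\in\mathbb N$ some ReLU network $\tilde u_N$ satisfies*
$$\operatorname{size}(\tilde u_N)\le N,\qquad\operatorname{units}(\tilde u_N)\le N^\vartheta,\qquad\operatorname{depth}(\tilde u_N)\le\frac{C_0(1+a)}{\vartheta-2/3},$$
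*and*
$$\sup_{\boldsymbol y\in U}|u(\boldsymbol y)-\tilde u_N(\boldsymbol y)|\le C\omega(N).$$
*In particular, if $\boldsymbol b\in\ell^p$ with $0<p<1$, this holds with $1+a=1/p$ and error $CN^{1-1/p}$.*

The proof is in Appendix A.4. In terms of the number of neurons, the theorem gives every rate below $\frac32(1/p-1)$.

### 3.4 Optimality

Let $E_{N,L}$ be the supremum over $u\in\mathcal H(\boldsymbol b,\varepsilon)$ of the best uniform error among networks of size at most $N$ and depth at most $L\le\infty$. The weights are unrestricted. The next proof uses linear test functions, as in [2], and counts affine pieces, as in [27].

**Proposition 3.3.** *For all $N,L\in\mathbb N$,*
$$E_{N,\infty}\ge\frac{B(N)}{\|\boldsymbol b\|_{\ell^1}+\varepsilon},\qquad E_{N,L}\ge c\,(N+1)^{-2L}.$$

*Proof.* Since $|z|\le\rho$ on $\mathcal E_\rho$, the function $(\|\boldsymbol b\|_{\ell^1}+\varepsilon)^{-1}\sum_jb_jy_j$ lies in $\mathcal H(\boldsymbol b,\varepsilon)$. A network of size $N$ depends on a set $S$ of at most $N$ coordinates. It takes the same value at the two points $\pm\mathbf 1_{\mathbb N\setminus S}$, and $\sum_{j\notin S}b_j\ge B(N)$. This gives the first bound.

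The class also contains $(1+\varepsilon/b_1)^{-2}y_1^2$. Along the $y_1$-axis, each hidden layer multiplies the number of affine pieces by at most $N+1$. So the network is affine on an interval of length $h\ge2(N+1)^{-L}$. On that interval, $y_1^2$ has uniform distance $h^2/8$ from the affine functions. □

Combining this with Theorem 3.2 and (4) gives the following.

**Corollary 3.4.** *Suppose $B(n)\asymp\omega(n)$ for a rate function of index $a$. Then*
$$E_{N,L}\asymp\sum_{j>N}b_j\qquad\text{for }C_0(1+a)\le L\le\infty.$$
*This order is not attained at any fixed depth $L<a/2$.*

**Remark 3.5.** Truncation cannot give this result. Let $b_j=j^{-1-a}$ and $u=e^{-\|\boldsymbol b\|_{\ell^1}-\varepsilon}\prod_j(1+b_jy_j)\in\mathcal H(\boldsymbol b,\varepsilon)$. Its Taylor and Legendre series coincide and have nonnegative coefficients.

For fixed $k$ and large $X$, at least $c_kX(\log X)^{k-1}$ sets of $k$ positive integers have product at most $X$. Choose $X\asymp N(\log N)^{1-k}$ so that there are at least $2N$ such sets. Every $N$-term partial sum omits $N$ of the corresponding terms. Its error at $\boldsymbol y=(1,1,\dots)$ is therefore at least $c'_kN^{-a}(\log N)^{(1+a)(k-1)}$, for every $k$.

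## 4 DNN surrogates of $\mathcal X$-valued functions

### 4.1 ReLU DNN expression in space and parameters

Let $\mathrm D\subset\mathbb R^d$ be a bounded domain and $\mathcal X=W^{1,q}(\mathrm D)$ with $2\le q<\infty$. Let $\mathcal X^s$ be a Banach space continuously embedded in $\mathcal X$. The following is implied by [21, Assumption 5.1].

**Assumption 4.1.** *There are $\gamma>0$, $\theta\ge0$ and a nondecreasing function $L(m)\le C(1+\log m)$ as follows. For all $v\in\mathcal X^s$ and $m\in\mathbb N$, some ReLU network $\Phi^v_m$ of size at most $Cm$ and depth at most $L(m)$ satisfies*
$$\|v-\Phi_m^v\|_{\mathcal X}\le Cm^{-\gamma}\|v\|_{\mathcal X^s},\qquad\|\Phi_m^v\|_{L^\infty(\mathrm D)}\le Cm^\theta\|v\|_{\mathcal X^s}.$$

For a linear map $T$ from a finite-dimensional Euclidean space $Y$ to a Banach space $Z$, set $\mathsf G_Z(T)=(\mathbb E\|Tg\|_Z^2)^{1/2}$, where $g$ is standard Gaussian in $Y$. The space $Z$ has *type 2*, respectively *cotype $q$*, if
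$$\mathsf G_Z(T)\le C\Big(\sum_j\|Tw_j\|_Z^2\Big)^{1/2},\qquad\text{respectively}\qquad\Big(\sum_j\|Tw_j\|_Z^q\Big)^{1/q}\le C\,\mathsf G_Z(T),\tag{6}$$
for all $Y$, $T$ and orthonormal bases $(w_j)$ of $Y$. Subspaces of $L^q$, $2\le q<\infty$, have both properties [16, Section 9.2], and hence so does $\mathcal X$. Every Hilbert space has type 2.

We quote the expansion in our normalization.

**Proposition 4.2** ([21, Theorem 3.7])**.** *Let $u$ be $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic with $\boldsymbol b\in\ell^p$, $0<p<1$. For some $J\in\mathbb N$,*
$$u=\sum_{\boldsymbol\nu\in\mathcal F}c_{\boldsymbol\nu}\phi_{\boldsymbol\nu},\qquad\phi_{\boldsymbol\nu}(\boldsymbol y)=\prod_{j\le J}P_{\nu_j}(y_j)\prod_{j>J}y_j^{\nu_j},$$
*with $(\|c_{\boldsymbol\nu}\|_{\mathcal X})\in\ell^p(\mathcal F)$. Moreover, $\sum_{\boldsymbol\nu}\boldsymbol\delta^{\boldsymbol\nu}\|c_{\boldsymbol\nu}\|_{\mathcal X}<\infty$ for a nondecreasing sequence $\boldsymbol\delta\subset(1,\infty)$ with $(\delta_j^{-1})\in\ell^{p/(1-p)}$.*

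**Theorem 4.3.** *Let Assumption 4.1 hold and let $\mathcal X^s$ have type 2. Let $u$ be as in Proposition 4.2, with $(\|c_{\boldsymbol\nu}\|_{\mathcal X^s})\in\ell^{p^s}(\mathcal F)$ for some $p<p^s<1$. Define $r_*$ by (3), with $a=1/p-1$ and $\Delta=1/p-1/p^s$.*

*Then for each $r<r_*$ there is $C>0$ such that, for every $\mathcal N\in\mathbb N$, some ReLU network $\tilde u$ satisfies*
$$\operatorname{size}(\tilde u)\le\mathcal N,\qquad\operatorname{depth}(\tilde u)\le L(\mathcal N)+C,\qquad\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-\tilde u(\cdot,\boldsymbol y)\|_{\mathcal X}\le C\mathcal N^{-r}.$$

The proof is in Appendix A.5.

**Remark 4.4.** If $r_0<\gamma$, all three numbers in (3) exceed $r_0$. If $r_0=\gamma$, then $r_*=\gamma$ too, and the exponent in [21] already equals the spatial rate.

If $\gamma\le1/q$, the third number in (3) is at least $\gamma(a+\min\{\gamma,\Delta\})/(\gamma+\Delta)$. For $\Delta\le\gamma$ this is a convex combination of $a$ and $\gamma$. For $\Delta>\gamma$ it exceeds $\gamma$, because $a>\Delta$. Hence $r_*=\min\{\gamma,a\}$.

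### 4.2 Parametric diffusion problem

Consider $-\nabla\cdot((a_0+\sum_jy_j\psi_j)\nabla u)=f$ on a Lipschitz polygon, with zero boundary values. Assume $f\in L^2$, $a_0\in W^{1,\infty}$ and $\sum_j\|\psi_j\|_{L^\infty}<\operatorname{ess\,inf}a_0$. Assume also $(\|\psi_j\|_{L^\infty})\in\ell^p$ and $(\|\psi_j\|_{W^{1,\infty}})\in\ell^{p^s}$, with $p<p^s<1$.

The hypotheses of Theorem 4.3 are verified in [21, Section 5.2.2], with $q=2$, $\gamma=1/2$ and a Hilbertian Kondratiev space $\mathcal X^s$. The spatial approximants are Courant finite elements on shape-regular meshes, so $L(m)$ is bounded [12, 18]. We obtain every rate below $\min\{1/2,\,1/p-1\}$ at bounded depth.

For example, let $\|\psi_j\|_{L^\infty}\asymp j^{-t}$ and $\|\psi_j\|_{W^{1,\infty}}\asymp j^{1/2-t}$ with $3/2<t<2$, as for a Fourier expansion. The limiting rate rises from $(t-1)/2$ to $1/2$.

### 4.3 Optimality

Let $\mathrm D=(0,1)$, $q=2$ and $e_i(x)=\sqrt2\sin(i\pi x)/(i\pi)$. Define $\mathcal X^s$ by the norm $\|\sum_iv_ie_i\|_{\mathcal X^s}^2=\sum_ii^{2\gamma}v_i^2$. Let $\mathcal M_N$ be the set of networks of size at most $N$ and depth at most $(\log N)^2$ whose weights and biases are bounded by $N^{\log N}$.

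**Theorem 4.5.** *In this setting, for all $\gamma>0$ and $0<p<p^s<1$, there is a map $u$ with the holomorphy and summability required in Theorem 4.3 such that*
$$\inf_{f\in\mathcal M_N}\ \sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-f(\cdot,\boldsymbol y)\|_{\mathcal X}\ge N^{-r_*-o(1)}\qquad(N\to\infty).$$

The proof is in Appendix A.6.

For $\gamma\le1$, these spaces satisfy Assumption 4.1 with depth one and $\theta=0$. Indeed, truncating $v$ after $m$ terms costs $Cm^{-\gamma}\|v\|_{\mathcal X^s}$ and leaves an $H^2$-norm of at most $Cm^{1-\gamma}\|v\|_{\mathcal X^s}$. One then interpolates linearly on $m$ equal cells. The resulting networks in Theorem 4.3 have bounded depth and polynomially bounded weights, so they lie in $\mathcal M_{\mathcal N}$ for large $\mathcal N$. For these $\gamma$, the optimal exponent in this network class is exactly $r_*$.

## 5 Application to Bayesian inference

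Let $u$ be a $(\boldsymbol b,\varepsilon,\mathcal X)$-holomorphic forward map into a Banach space, and let $\mathcal O:\mathcal X\to\mathbb R^K$ be bounded and linear. Take the uniform prior $\mu_U$ on $U$ and additive centered Gaussian noise with positive definite covariance $\Gamma$. Given data $z$, the posterior has the density
$$\pi(\boldsymbol y)=Z^{-1}\exp\Big(-\tfrac12(z-\mathcal Ou(\boldsymbol y))^\top\Gamma^{-1}(z-\mathcal Ou(\boldsymbol y))\Big)$$
with respect to $\mu_U$. The following sharpens [21, Proposition 6.4].

**Corollary 5.1.** *Let $\omega$ and $\vartheta$ be as in Theorem 3.2. For large $N$ there is a network $f_N>0$ with the size, unit and depth bounds of that theorem such that the probability measure proportional to $f_N\,\mathrm d\mu_U$ is within $C\omega(N)$ of the posterior, in both the Hellinger and the total variation distance.*

*Proof.* The formula for $\pi$ extends holomorphically, with a uniform bound, to all admissible polyellipses. So $\pi$ is a multiple of an element of $\mathcal H(\boldsymbol b,\varepsilon)$, and $\min_U\pi>0$ by compactness. Theorem 3.2 gives $f_N$ with $|f_N-\pi|\le C\omega(N)$. For large $N$ it is positive, and $\bar f_N=f_N/\int f_N\,\mathrm d\mu_U$ satisfies the same estimate with a larger $C$. Finally, $|\bar f_N^{1/2}-\pi^{1/2}|\le|\bar f_N-\pi|/\pi^{1/2}$. □

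## 6 Conclusions and further directions

For real-valued holomorphic maps with regular tails, the optimal network size is proportional to the number of coordinates that must be read. Growing depth brings no further gain in order. For $\mathcal X$-valued maps, low-rank compression reduces the loss caused by $p^s>p$, and removes it when $\gamma\le1/q$.

Our constructions use the gpc coefficients of $u$, and we make no claim about training from samples. We have not determined the optimal exponent for the number of neurons, nor whether (3) is sharp for $q>2$. For $q<2$, for $q=\infty$, and for regularity spaces without type 2, we do not improve (2).

## A Proofs

### A.1 Proof of Lemma 2.3

*Proof.* Put $\kappa=1+\varepsilon/(3\|\boldsymbol b\|_{\ell^1})$. Let $\boldsymbol\nu\in\mathcal F$ be supported in $\{j>J\}$. With $0/0:=0$, define
$$\rho_j=\kappa\quad(j\le J),\qquad\rho_j=1+2r_j,\quad r_j=2+\frac{\varepsilon\nu_j}{6b_j|\boldsymbol\nu|}\quad(j>J).$$
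Since $B(J)\le\varepsilon/(12e)$, we have $\sum_jb_j(\rho_j-1)\le\varepsilon/3+4B(J)+\varepsilon/3\le\varepsilon$. For $j>J$, the ellipse $\mathcal E_{\rho_j}$ contains the closed disc of radius $r_j$ about $0$.

By Hartogs' theorem, $u(y_1,\dots,y_n,0,\dots)$ extends holomorphically to $\prod_{j\le n}\mathcal E_{\rho_j}$ for each $n>J$, with bound $1$. On $[-1,1]^n$ it is thus the sum of its Legendre series in the first $J$ variables and its Taylor series in the others. The coefficient $c_{\boldsymbol\mu,\boldsymbol\nu}$ of $P_{\boldsymbol\mu}\boldsymbol y^{\boldsymbol\nu}$ is real, and independent of $n$ once $n\ge\max\operatorname{supp}\boldsymbol\nu$.

For a holomorphic function bounded by $1$ on $\mathcal E_\kappa$, the coefficient of $P_i$ is at most $C_\kappa\kappa^{-i/2}$ in modulus [10, Section 12.4]. Combine this with Cauchy's estimate and $k!\le k^k\le e^kk!$ to get
$$|c_{\boldsymbol\mu,\boldsymbol\nu}|\le C_\kappa^J\kappa^{-|\boldsymbol\mu|/2}\prod_{j>J}r_j^{-\nu_j}\le C_\kappa^J\kappa^{-|\boldsymbol\mu|/2}\frac{|\boldsymbol\nu|!}{\boldsymbol\nu!}\prod_{j>J}\bar b_j^{\nu_j}.$$
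Distribute this coefficient equally over the $|\boldsymbol\nu|!/\boldsymbol\nu!$ ordered tuples representing $\boldsymbol y^{\boldsymbol\nu}$. This gives an absolutely convergent series of the stated form, with $C_J=C_\kappa^J$. Letting $n\to\infty$ and using continuity of $u$ shows that its sum is $u$. □

### A.2 Proof of Theorem 2.4

*Proof.* **Step 1.** We fix parameters. Let $a$ be the index of $\omega$. Choose $\eta\in(0,1/8]$ so small that $\zeta:=\eta\min\{1,a/3\}$ satisfies
$$3\zeta+\eta(a+\zeta)\le\frac18,\qquad\frac{2/3+\zeta}{1-\eta}\le\frac23+\chi.\tag{7}$$
Set $\beta_\ell=\sum_{j\in I_\ell}\bar b_j$. By monotonicity of $\omega$,
$$\sum_{\ell:\,2^\ell>x}\beta_\ell\le C\omega(x)\qquad(x>0).\tag{8}$$
By (4), we can choose $J=2^{\ell_*}$ with $\ell_*\ge2/\chi$ so large that
$$\sum_{\ell\ge\ell_*}\beta_\ell\le\frac12,\qquad\sum_{\ell\ge\ell_*}2^{-\zeta\ell}\le\frac12,\qquad4\beta_\ell\le2^{-(a-\zeta)\ell}\quad(\ell\ge\ell_*).\tag{9}$$
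For a tuple $\tau=(\ell_1,\dots,\ell_k)$ with $k\ge0$ and all $\ell_i\ge\ell_*$, put $R_\tau=2^{\ell_1+\dots+\ell_k}$. Then
$$\sum_\tau R_\tau^{-\zeta}\le\sum_{k\ge0}2^{-k}=2.\tag{10}$$

**Step 2.** We form blocks. Call $\ell$ the level of the indices in $I_\ell$. In each nonconstant term of (5), move the first factor of highest level to the front. A tuple of length $k+1$ has at most $k+1$ preimages under this operation. Hence $v-v(\mathbf 0)$ is the sum of the blocks
$$v_{\ell,\tau}=\sum_{(j_0,\dots,j_k)\in I_\ell\times I_{\ell_1}\times\dots\times I_{\ell_k}}\alpha'_{j_0,\dots,j_k}\prod_{i=0}^k\bar b_{j_i}y_{j_i},\qquad|\alpha'_{j_0,\dots,j_k}|\le k+1,$$
over all $\tau$ and $\ell\ge\max\{\ell_*,\ell_1,\dots,\ell_k\}$.

Fix a block and write $n=2^\ell$, $R=R_\tau$, $V=nR$. We split the positions $0,\dots,k$ into two groups, which index $V_1$ and $V_2$ tuples, with $V_1V_2=V$.

- If $R\le n^2$, position $0$ forms one group. Then $V_1=n$ and $V_2=R\le\min\{n\sqrt R,V^{2/3}\}$.
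- If $R>n^2$, assign the positions one at a time to the group that currently indexes fewer tuples. Each position contributes a factor of at most $n$, so the ratio of the two counts stays at most $n$. Hence $V_1,V_2\le\sqrt{nV}=n\sqrt R\le V^{2/3}$.

In both cases $V_1,V_2\le n\sqrt R$, and any group with two or more positions indexes at most $V^{2/3}$ tuples.

**Step 3.** We compress one block. Let $\boldsymbol i,\boldsymbol j$ run through the tuples of the two groups. Write $\bar b_{\boldsymbol i}$ and $y_{\boldsymbol i}$ for the corresponding products, with empty products equal to $1$. Then $v_{\ell,\tau}=\xi^\top\mathbf A\xi'$, where
$$\mathbf A_{\boldsymbol i\boldsymbol j}=\alpha'_{\boldsymbol i\boldsymbol j}(\bar b_{\boldsymbol i}\bar b_{\boldsymbol j})^{1/2},\qquad\xi_{\boldsymbol i}=\bar b_{\boldsymbol i}^{1/2}y_{\boldsymbol i},\qquad\xi'_{\boldsymbol j}=\bar b_{\boldsymbol j}^{1/2}y_{\boldsymbol j}.$$
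Put $w=\beta_\ell\prod_i\beta_{\ell_i}$. Then $|\xi|_2|\xi'|_2\le\sqrt w$ on $U$. By (9), the Frobenius norm satisfies $\|\mathbf A\|_F\le(k+1)\sqrt w\le1$, and $(k+1)w\le\beta_\ell R^{-a+\zeta}$.

Truncate the singular value decomposition of $\mathbf A$ after $t\ge0$ terms. The next singular value is at most $\|\mathbf A\|_F/\sqrt{t+1}$. The uniform error is therefore at most
$$\beta_\ell R^{-a+\zeta}(t+1)^{-1/2}.\tag{11}$$
The choice $t=\infty$ means that the block is kept exactly.

A retained singular triple $(s,\boldsymbol p,\boldsymbol p')$ contributes the product of $f=s\,\boldsymbol p^\top\xi$ and $g=\boldsymbol p'^\top\xi'$. Since $s\le1$, the Cauchy–Schwarz inequality bounds both coefficient $\ell^1$-norms by $1$. The block yields at most $\min\{V_1,V_2\}\le\sqrt V$ products, with at most $\min\{2tn\sqrt R,2V\}$ monomial terms.

**Step 4.** We choose the ranks:
$$t=\begin{cases}\infty&\text{if }n\le NR^{-1-\eta},\\ \lfloor R^{1/4}\rfloor&\text{if }NR^{-1-\eta}<n\le NR^{-1+\eta},\\ 0&\text{otherwise.}\end{cases}$$
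Fix $\tau$ and sum over the powers of two $n$. The number of terms is at most
$$4NR^{-\eta}+4NR^{\eta-1/4}\le8NR^{-\zeta}.$$
By (11), (8) and (4), the error is at most
$$\begin{aligned}&CR^{-a+\zeta}\big(R^{-1/8}\omega(NR^{-1-\eta})+\omega(NR^{-1+\eta})\big)\\&\qquad\le C\omega(N)\big(R^{2\zeta+\eta(a+\zeta)-1/8}+R^{2\zeta-\eta a}\big)\le C\omega(N)R^{-\zeta}.\end{aligned}$$
The last inequality uses (7) and $3\zeta\le\eta a$. Summing over $\tau$ with (10) proves (i) and (ii).

A block with $t\ne0$ has $V\le NR^\eta\le NV^\eta$, so $V\le X:=N^{1/(1-\eta)}$. By (9), (10) and (7),
$$\sum_{\text{blocks with }t\neq0}V^{2/3}\le X^{2/3+\zeta}\sum_{\ell\ge\ell_*}2^{-\zeta\ell}\sum_\tau R_\tau^{-\zeta}\le N^{2/3+\chi}.$$
Together with Steps 2 and 3, this gives (iii). Finally, $2^{\ell_*(k+1)}\le V\le N^2$ and $\ell_*\ge2/\chi$ give (iv). □

### A.3 Proof of Proposition 3.1

*Proof.* Set $n=\lceil N^\chi\rceil$, $h=1/n$ and $k=\lceil(\log N)^2\rceil$. For large $N$ we have $n\ge4k^4$. Let $\mathcal I$ denote piecewise linear interpolation on the cells $T_i=[ih,(i+1)h]$ of $[0,1]$. Let $S$ be the piecewise linear function with $S(ih)=0$ for even $i$ and $S(ih)=1$ for odd $i$. On $T_i$ we have $x=x_i+(-1)^ihS(x)$, where $x_i$ is the endpoint at which $S$ vanishes.

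**Step 1.** We prove the following by induction on $m\ge0$. Any $k$ polynomials of degree at most $k$, bounded by $1$ on $[0,1]$, can be approximated simultaneously to accuracy $n^{-m}$ with depth at most $4m$ and size at most $C_mn^2$. For $m=0$ use the zero network.

Put $W_j(t)=t-t^j$. For $1\le j\le k$ and $t\in[0,1]$, we have $0\le W_j(t)\le\min\{1,kt,k(1-t)\}$. For each of the given polynomials $f$, Taylor expansion at $x_i$ shows that on $T_i$
$$f=\mathcal If-\sum_{j=2}^kt_{ij}\,W_j\circ S,\qquad t_{ij}=\frac{f^{(j)}(x_i)}{j!}\big((-1)^ih\big)^j.\tag{12}$$
Markov's inequality gives $|f^{(j)}|\le(2k^2)^j$. Thus $\sum_{j\ge2}|t_{ij}|\le(2k^2h)^2\le1/n$.

Let $\tilde W_j$ approximate $W_j$ to accuracy $n^{-m}$, by the induction hypothesis. With $H_i(x)=kn\operatorname{dist}(x,\mathbb R\setminus T_i)$, define
$$\tilde f=\mathcal If-\sum_{i=0}^{n-1}\sum_{j=2}^kt_{ij}\big[\sigma(\tilde W_j\circ S)-\sigma(\tilde W_j\circ S-H_i)\big].$$
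The bracket is the projection of $\tilde W_j\circ S$ onto $[0,H_i]$, so it vanishes outside the interior of $T_i$. On $T_i$ we have $H_i=k\min\{S,1-S\}\ge W_j\circ S\ge0$. There the bracket is within $n^{-m}$ of $W_j\circ S$. Hence $|f-\tilde f|\le n^{-m-1}$.

One hidden layer computes $S$, all $H_i$ and all $\mathcal If$ with $O(kn)$ weights. Next we apply the network for the $\tilde W_j$, carrying the other $n+k$ values along. One more hidden layer forms all $\tilde f$ with $O(k^2n)$ weights. Including the two compositions, the depth grows by at most $4$. This completes the induction.

From now on take $m=\lceil A/\chi\rceil+2$.

**Step 2.** We prove (ii). After an affine change of variable, approximate each $f_i$ by Step 1 and project the result onto $[-1,1]$. The resulting numbers $z_i$ have a product within $ln^{-m}$ of $\phi$. We use polarization, as in the shallow product networks of [24]:
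$$z_1\cdots z_l=\frac{l^l}{2^l\,l!}\sum_{\boldsymbol\epsilon\in\{\pm1\}^l}\epsilon_1\cdots\epsilon_l\Big(\frac1l\sum_i\epsilon_iz_i\Big)^l.$$
Since $l\le k$ for large $N$, Step 1 applies to each $l$-th power. Project the sum onto $[-1,1]$. The total error is at most $(l+e^l)n^{-m}\le4^ln^{-m}\le N^{-A}$. The size is at most $C2^ln^2\le CN^{3\chi}$, and the depth is at most $C_0m$.

**Step 3.** We prove (i). For $W=W_2$, equation (12) reads $W=\mathcal IW+h^2W\circ S$. Define $W^{[0]}=0$ and $W^{[i+1]}=\mathcal IW+h^2W^{[i]}\circ S$. Then $W^{[m]}$ has depth at most $C_0m$ and size at most $C_mn$, and
$$W-W^{[m]}=h^{2m}\,W\circ S^{\circ m}.$$
This difference is bounded by $n^{-2m}/4$ and is $n^{-m}$-Lipschitz. With $x_\pm=|s\pm t|/2$, we have $st=x_+-W(x_+)-x_-+W(x_-)$. Replacing $W$ by $W^{[m]}$ defines $\tilde\times$ with the required error bounds.

All weights and biases used above are bounded by a fixed power of $N$. □

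### A.4 Proof of Theorem 3.2

*Proof.* It suffices to obtain size $CN$ and $CN^\vartheta$ units for large $N$. By (4), we may then replace $N$ by a small fixed multiple of it, and use the zero network for bounded $N$.

**Step 1.** We construct a polynomial surrogate. Put $\chi=(\vartheta-2/3)/5$. Take $J$ from Theorem 2.4 and expand $u$ by Lemma 2.3. For $|\boldsymbol\mu|\le(\log N)^2$, apply Theorem 2.4 to $v_{\boldsymbol\mu}$ with the budget $N_{\boldsymbol\mu}=N(1+|\boldsymbol\mu|)^{-J-1}$, which is at least $1$ for large $N$. Set
$$u_N=C_J\sum_{|\boldsymbol\mu|\le(\log N)^2}\kappa^{-|\boldsymbol\mu|/2}P_{\boldsymbol\mu}\tilde v_{\boldsymbol\mu}.$$
By (4) and $|v_{\boldsymbol\mu}|\le2$,
$$\sup_U|u-u_N|\le C\omega(N)\sum_{\boldsymbol\mu}\kappa^{-|\boldsymbol\mu|/2}(1+|\boldsymbol\mu|)^{(J+1)(a+1)}+CN^{-a-1}\le C\omega(N).$$
Since $\sum_{\boldsymbol\mu}N_{\boldsymbol\mu}\le CN$, all the $f_i,g_i$ together have at most $CN$ terms. The numbers of products, of distinct monomials of degree at least $2$, and of polynomials $P_{\boldsymbol\mu}$ are at most $CN^{2/3+2\chi}$. Also $|\tilde v_{\boldsymbol\mu}|\le M_0-1$ for a constant $M_0$, because $\omega$ is bounded.

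**Step 2.** We emulate $u_N$, using Proposition 3.1 with $A=a+2$. The network has four stages.

1. Approximate each monomial of degree at least $2$ and each $P_{\boldsymbol\mu}$, once. Proposition 3.1(ii) applies by Theorem 2.4(iv), and because $J\le\chi\log_2N$ for large $N$. In parallel, compute the affine parts of all $f_i,g_i$ in the first layer and carry their values along.
2. Form approximations $\tilde f_i,\tilde g_i$ by one affine map. By Theorem 2.4(ii), they lie in $[-1,1]$ and have error at most $N^{-A}$.
3. Compute $\hat v_{\boldsymbol\mu}=v_{\boldsymbol\mu}(\mathbf 0)+\sum_i\tilde\times(\tilde f_i,\tilde g_i)$. Each product has error at most $3N^{-A}$. So $|\hat v_{\boldsymbol\mu}-\tilde v_{\boldsymbol\mu}|\le CN^{1-A}$, and $|\hat v_{\boldsymbol\mu}|\le M_0$ for large $N$.
4. Output $C_J\sum_{\boldsymbol\mu}\kappa^{-|\boldsymbol\mu|/2}M_0\,\tilde\times(\tilde P_{\boldsymbol\mu},\hat v_{\boldsymbol\mu}/M_0)$.

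The output differs from $u_N$ by at most $CN^{1-A}\le C\omega(N)$.

**Step 3.** We count. The depth is at most $C_0A/\chi$. The coefficients of the $f_i,g_i$ account for at most $CN$ weights. At most $CN^{2/3+2\chi}$ values are carried or passed between stages, and there are at most that many subnetworks from Proposition 3.1. All remaining weights, and all units, therefore number at most $CN^{2/3+5\chi}=CN^\vartheta$. □

### A.5 Proof of Theorem 4.3

*Proof.* Put $a'=1/p^s-1=a-\Delta>0$, and let $N$ be a large power of two.

**Step 1.** We truncate and group the expansion. Since $p/(1-p)=1/a$, the number $Z=\sum_{\boldsymbol\nu}\boldsymbol\delta^{-\boldsymbol\nu/a}=\prod_j(1-\delta_j^{-1/a})^{-1}$ is finite. The set $\Lambda=\{\boldsymbol\nu:\boldsymbol\delta^{\boldsymbol\nu}\le(N/Z)^a\}$ satisfies
$$|\Lambda|\le N,\qquad\sum_{\boldsymbol\nu\notin\Lambda}\|c_{\boldsymbol\nu}\|_{\mathcal X}\le CN^{-a}.$$
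As $\delta_1>1$ and $\delta_j\to\infty$, we have $|\boldsymbol\nu|=O(\log N)$ and $|\operatorname{supp}\boldsymbol\nu|=o(\log N)$, uniformly on $\Lambda$. For any fixed $\chi$ and large $N$, Proposition 3.1(ii) thus applies to these $\phi_{\boldsymbol\nu}$.

Enumerate $\Lambda$ by decreasing values of the summable quantity $\|c_{\boldsymbol\nu}\|_{\mathcal X}^p+\|c_{\boldsymbol\nu}\|_{\mathcal X^s}^{p^s}$, and continue the list with zero terms. Then
$$\|c_i\|_{\mathcal X}\le Ci^{-1-a},\qquad\|c_i\|_{\mathcal X^s}\le Ci^{-1-a'}.$$
Fix $K\in\{1,2,4,\dots,N\}$. Define $T:\mathbb R^K\to\mathcal X^s$ by $Tz=\sum_{K\le i<2K}z_ic_i$. This group contributes $Tz(\boldsymbol y)$ to $u$, where $z(\boldsymbol y)=(\phi_i(\boldsymbol y))_{K\le i<2K}$ satisfies $|z(\boldsymbol y)|_2\le\sqrt K$. By type 2,
$$\mathsf G_{\mathcal X}(T)\le CK^{-1/2-a},\qquad\mathsf G_{\mathcal X^s}(T)\le CK^{-1/2-a'}.\tag{13}$$

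**Step 2.** We show that a spatial approximation is more accurate outside a small subspace. Let $Y\subset\mathbb R^K$ be a subspace and let $m,k\in\mathbb N$. We claim that there are an orthonormal basis $(w_j)$ of $Y$, networks $\Phi_j\in\{0,\Phi_m^{Tw_j}\}$ and a subspace $Y'\subset Y$ with $\dim Y'<k$ such that
$$\Big\|Tz-\sum_j\langle w_j,z\rangle\Phi_j\Big\|_{\mathcal X}\le Ck^{-1/q}\min\{K^{-a},K^{-a'}m^{-\gamma}\}\tag{14}$$
for all $z\in Y\ominus Y'$ with $|z|_2\le\sqrt K$. For $Y=\mathbb R^K$ the basis can be the standard one.

By Jensen's inequality, restriction to $Y$ does not increase the quantities in (13). The mean of $\sum_j\|Tw_j\|_{\mathcal X^s}^2$ over Haar-distributed orthonormal bases of $Y$ equals $\mathsf G_{\mathcal X^s}(T|_Y)^2$. Hence some basis satisfies
$$\sum_j\|Tw_j\|_{\mathcal X^s}^2\le CK^{-1-2a'}.$$
For $Y=\mathbb R^K$, the standard basis satisfies this directly.

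Define $E:Y\to\mathcal X$ by $Ew_j=Tw_j-\Phi_j$. Take either $\Phi_j=0$ for all $j$ or $\Phi_j=\Phi_m^{Tw_j}$ for all $j$, whichever gives the smaller $\mathsf G_{\mathcal X}(E)$. By (13), Assumption 4.1 and type 2 of $\mathcal X$,
$$\mathsf G_{\mathcal X}(E)\le CK^{-1/2}\min\{K^{-a},K^{-a'}m^{-\gamma}\}.$$

If $\dim Y<k$, take $Y'=Y$. Otherwise we use a standard selection from the theory of $s$-numbers [23]. Successively choose unit vectors $z_i\in Y$, orthogonal to their predecessors, that maximize $\|Ez_i\|_{\mathcal X}$. These norms are nonincreasing. With $Y'=\operatorname{span}\{z_1,\dots,z_{k-1}\}$, the cotype inequality in (6) gives
$$\|E|_{Y\ominus Y'}\|=\|Ez_k\|_{\mathcal X}\le Ck^{-1/q}\mathsf G_{\mathcal X}(E).$$
This proves (14).

**Step 3.** We iterate, refining the spatial resolution as the subspaces shrink. Put $k_0=\min\{K,N/K\}$ and $m_0=N/K$. For $1\le i\le I:=\log_2k_0$, put $k_i=2^{-i}k_0$ and $m_i=N/k_i$.

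Start with $Y_0=\mathbb R^K$. Apply Step 2 to $(Y_i,m_i,k_i)$ to obtain $w_{ij}$, $\Phi_{ij}$ and $Y_{i+1}:=Y_i'$. Then $\dim Y_i<2k_i$ for $1\le i\le I$, and $Y_{I+1}=\{0\}$. The orthogonal projections $\Pi_i$ onto $Y_i\ominus Y_{i+1}$ sum to the identity. We approximate $Tz$ by
$$\sum_{i=0}^I\sum_j\langle w_{ij},\Pi_iz\rangle\,\Phi_{ij}.\tag{15}$$

For every $i$ we have $m_i\le N\le Km_i$ and $k_i=N/\max\{K,m_i\}$. Write $K=N^\xi$ and $m_i=N^\lambda$. Then $(\xi,\lambda)$ lies in the triangle $\{\xi\le1,\ \lambda\le1,\ \xi+\lambda\ge1\}$. By (14), level $i$ contributes an error of at most $CN^{-\Psi(\xi,\lambda)}$, where
$$\Psi(\xi,\lambda)=\max\{a\xi,\ a'\xi+\gamma\lambda\}+\tfrac1q\big(1-\max\{\xi,\lambda\}\big).$$

The line $\Delta\xi=\gamma\lambda$ cuts the triangle into two convex polygons. On each of them $\Psi$ is concave, so its minimum is attained at a vertex. At a vertex with $\xi=1$ we have $\Psi\ge a$. At a vertex with $\lambda=1$ we have $\Psi\ge\gamma$. The only other vertex is $(\gamma,\Delta)/(\gamma+\Delta)$, where $\Psi$ equals the third number in (3). Hence $\Psi\ge r_*$.

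Summing over $i$ and $K$, and adding the truncation error, gives the uniform bound $C(\log N)^2N^{-r_*}$.

**Step 4.** We count the cost of (15). On each level, the networks $\Phi_{ij}$ have total size at most $Cm_i\dim Y_i\le CN$. For $i\ge1$, computing all numbers $\langle w_{ij},\Pi_iz\rangle$ takes at most $2k_iK\le N$ weights. For $i=0$, these numbers are the entries of $z-\mathbf W\mathbf W^\top z$, where the fewer than $k_0$ columns of $\mathbf W$ are an orthonormal basis of $Y_1$. Two affine stages compute them with at most $CKk_0\le CN$ weights.

Summed over $i$ and $K$, these costs are at most $CN(\log N)^2$. Formula (15) has at most $3K$ products, so there are at most $6N$ in total.

**Step 5.** We assemble the network. We may assume $r>0$. Fix $\chi\in(0,1)$ with $r(1+3\chi)<r_*$, and use Proposition 3.1 with $A=2\theta+3+a$. Replace each $\phi_i$ by $\tilde\phi_i$. The resulting scalar factors $\tilde t_{ij}$ in (15) are bounded by $\sqrt N$ and have error at most $N^{1/2-A}$.

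Since $\|Tw_{ij}\|_{\mathcal X^s}\le\sum_{\boldsymbol\nu}\|c_{\boldsymbol\nu}\|_{\mathcal X^s}\le C$, Assumption 4.1 gives $\|\Phi_{ij}\|_{\mathcal X}\le C$. For large $N$ it also gives $\|\Phi_{ij}\|_{L^\infty}\le M:=N^{\theta+1}$. Replace each product $\Phi_{ij}\tilde t_{ij}$ by
$$M^2\,\tilde\times(\Phi_{ij}/M,\ \tilde t_{ij}/M).$$
By Proposition 3.1(i), the difference is bounded by $M^2N^{-A}$, and its spatial gradient is bounded almost everywhere by $MN^{-A}|\nabla\Phi_{ij}|$. The total emulation error in $\mathcal X$ is thus at most $CNM^2N^{-A}=CN^{-a}$.

Equalizing depths costs at most $CN\log N$ weights. The whole network has size at most $CN^{1+3\chi}$ and depth at most $L(N)+C$. Given a large $\mathcal N$, take the largest power of two $N\le\mathcal N$ for which this size bound is at most $\mathcal N$. The error is then at most $C\mathcal N^{-r}$. For bounded $\mathcal N$ use the zero network. □

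### A.6 Proof of Theorem 4.5

*Proof.* Set $b_j=j^{-1/p}(\log(j+1))^{-2/p}$, so that $\boldsymbol b\in\ell^p$. A map $u=\psi_0+\sum_jy_j\psi_j$ with $\|\psi_j\|_{\mathcal X}\le Cb_j$ is $(\boldsymbol b,1,\mathcal X)$-holomorphic, and its gpc coefficients are the $\psi_j$. We construct one such map for each of the three numbers in (3). The last two constructions follow the counting method of [8].

**Step 1.** For the exponent $a$, take $\psi_0=0$ and $\psi_j=b_je_1$. As in Proposition 3.3, the error is at least $cB(N)=N^{-a-o(1)}$.

**Step 2.** We record a packing bound. Let $\log N,\log K\le C\ell$, and consider networks in $\mathcal M_N$ with $K+1$ inputs in $[-1,1]$. We may assume that each hidden layer has at most $N$ nodes. The positions of the nonzero parameters can then be chosen in at most $\exp(CN\ell)$ ways.

The depth is at most $C\ell^2$, and the parameters are bounded by $\exp(C\ell^2)$. By induction over the layers, changing all parameters by at most $\delta\le1$ changes the output by at most $\delta\exp(C\ell^4)$. Round the parameters to a grid of width $\exp(-C'\ell^4)$, with $C'$ large. It follows that any family of such networks with pairwise uniform distances at least $2^{-C\ell}$ has at most
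$$\exp(CN\ell^4)\tag{16}$$
members.

Define $\Theta_mf=(\int_0^1f'e_i'\,\mathrm dx)_{i\le m}$. The $e_i'$ are orthonormal in $L^2$. Bessel's inequality and integration by parts give
$$|\Theta_mf|_2\le\|f\|_{\mathcal X},\qquad|\Theta_mf|_2\le Cm^{3/2}\|f\|_{L^\infty}.\tag{17}$$

**Step 3.** We treat the third number in (3). For large $\ell$ put $K=2^\ell$, $m=\lceil K^{\Delta/\gamma}\rceil$ and $\epsilon_\ell=\ell^{-2/p}K^{-1/p}m^{-1/2}$. For a sign matrix $\mathbf A\in\{\pm1\}^{m\times I_\ell}$, define
$$\psi_j=\epsilon_\ell\sum_{i\le m}\mathbf A_{ij}e_i\quad(j\in I_\ell),\qquad u_{\mathbf A}(\boldsymbol y)=\sum_{j\in I_\ell}y_j\psi_j.$$
Then $\|\psi_j\|_{\mathcal X}\le Cb_j$ and $\|\psi_j\|_{\mathcal X^s}\le C\ell^{-2/p}K^{-1/p^s}$. The latter bounds are $p^s$-summable over all $\ell$ and $j\in I_\ell$.

By the Varshamov–Gilbert bound [26, Lemma 2.9], there are at least $2^{Km/8}$ sign matrices that pairwise differ in at least $Km/8$ entries. Let $\mathbf D$ be the difference of two of them. Averaging over sign vectors $\boldsymbol y$ gives $\max_{\boldsymbol y}|\mathbf D\boldsymbol y|_2\ge\|\mathbf D\|_F\ge\sqrt{Km/2}$. Some row of $\mathbf D$ has at least $K/8$ nonzero entries, and choosing its signs gives $\max_{\boldsymbol y}|\mathbf D\boldsymbol y|_2\ge K/4$. Therefore
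$$\sup_{\boldsymbol y}|\Theta_m(u_{\mathbf A}(\boldsymbol y)-u_{\mathbf A'}(\boldsymbol y))|_2\ge4s_\ell,\qquad s_\ell:=\tfrac1{16}\ell^{-2/p}K^{-a}\min\{K,m\}^{-1/2}.$$

Let $N_\ell=\lfloor Km/\ell^5\rfloor$. Suppose each of these $u_{\mathbf A}$ had an approximant in $\mathcal M_{N_\ell}$ with error at most $s_\ell$. By (17), the approximants would have pairwise uniform distances at least $cs_\ell m^{-3/2}\ge2^{-C\ell}$. Then (16) would give $2^{Km/8}\le\exp(CKm/\ell)$, which is false for large $\ell$.

For each large $\ell$, choose a matrix $\mathbf A_\ell$ without such an approximant, and set $u=\sum_\ell u_{\mathbf A_\ell}$. Setting the inputs outside $I_\ell$ to zero shows that no network in $\mathcal M_{N_\ell}$ approximates $u$ within $s_\ell$. Moreover,
$$K=N_\ell^{\gamma/(\gamma+\Delta)+o(1)},\qquad m=N_\ell^{\Delta/(\gamma+\Delta)+o(1)},$$
so $s_\ell$ decays with the required exponent. The classes $\mathcal M_N$ are nested and $N_{\ell+1}/N_\ell$ is bounded. Hence the lower bound holds for all large $N$.

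**Step 4.** For the exponent $\gamma$, take the parameter-independent map
$$u=\psi_0=\sum_{\ell\ge1}\ell^{-1}2^{-\ell(\gamma+1/2)}\sum_{i\in I_\ell}\epsilon'_ie_i\in\mathcal X^s,\qquad\epsilon'_i\in\{\pm1\}.$$
Apply the counting argument of Step 3 to the components of $\Theta_{2^{\ell+1}}$ indexed by $I_\ell$, with $N_\ell=\lfloor2^\ell/\ell^5\rfloor$. There are at least $2^{2^\ell/8}$ sign patterns whose component vectors have pairwise distances at least $\frac12\ell^{-1}2^{-\ell\gamma}$. By (16) and (17), for large $\ell$ one of these vectors is at distance at least $\frac18\ell^{-1}2^{-\ell\gamma}$ from the component vector of every network in $\mathcal M_{N_\ell}$, evaluated at $\boldsymbol y=\mathbf 0$. Choosing this pattern on each $I_\ell$ gives the lower bound $N^{-\gamma-o(1)}$. □
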